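# SMALLEST PATTERNS FOR BOUND CONSTRAINED MINIMIZATION WITH FEW ACTIVE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern search needs $n+1$ directions for unconstrained minimization and $2n$ directions for general bound constrained minimization. We ask how many are needed when the pattern is fixed without knowledge of the bounds and at most $a\ge1$ bounds are active at any point of the initial level set. For continuously differentiable objectives with a compact level set, we show that the smallest fixed pattern guaranteeing a stationary limit point has $n+\Theta(\min\{n,a^2\})$ directions. The number is exactly $n+4$ when $a=1$ and $n\ge4$, and exactly $2n$ when $(a+1)(a+2)\ge 2n$. For patterns that contain a multiple of every coordinate vector, the question is equivalent to a classical problem in group testing, and the excess over $n$ is at least $\log_2 n$. Our main construction removes this dependence on $n$. The results concern the number of directions, not rates of convergence.

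**Key words.** bound constrained optimization, pattern search methods, positive spanning sets, hidden constraints, cover-free families, group testing

**AMS subject classifications.** 90C56, 65K05, 52B35, 05D05

## 1. Introduction

This paper concerns the size of the patterns with which one can solve

$$
\text{minimize } f(x)\quad\text{subject to }\ell\le x\le u, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $\ell<u$, and infinite bounds are permitted.

Lewis and Torczon [11] proved that pattern search finds a stationary point of (1.1) if the pattern contains a *diagonal core*, that is, one positive and one negative multiple of each coordinate vector. They also observed that the method need not be told the bounds: it is enough that infeasible points receive the value $+\infty$. The same $2n$ directions serve for every choice of $\ell$ and $u$. Without constraints, $n+1$ directions suffice [10].

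The diagonal core is forced by the edges of the box, along which $n-1$ bounds are active. In many problems the search meets only a few bounds at a time, although one cannot say beforehand which. We therefore ask for the least size $N(n,a)$ of a fixed pattern that works whenever at most $a$ bounds are active at each point of the initial level set. We prove that for all $n,a\ge1$,

$$
n+\min\Big\{n,\binom{a+2}{2}\Big\}\ \le\ N(n,a)\ \le\ n+\min\{n,\,200a^2\}. \tag{1.2}
$$

Thus a fixed number of active bounds costs a fixed number of extra directions, however large $n$ is. On the other hand, about $\sqrt{2n}$ active bounds already force $2n$ directions, and beyond that point the diagonal cores are the only patterns of least size.

We know of no earlier treatment of this question. When the constraints are known, one can adapt the directions to those nearby, as in [9, 12] and the recent work of Roberts and Royer [14], or sample from such directions [6]. Every tangent cone of a box has a set of at most $n+1$ generators, so (1.2) measures the cost of not adapting. The closest work on a single robust set of directions is the theory of positive $k$-spanning sets [7, 13]. These remain positively spanning after any $k-1$ vectors are deleted, and for $k\ge2$ they have more than $2n$ members. An active bound acts differently: it may remove many vectors, but it also removes a dimension.

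Group testing supplies our first upper bound, by way of the codes of Kautz and Singleton [8]. Our lower bound adapts Bassalygo's induction for such codes (see [3]). We show, however, that patterns built directly from group testing cannot attain (1.2) for fixed $a$ and large $n$. Most of the work lies in a construction that does.

## 2. Motivation

Consider the pattern $e_1,\dots,e_n,-(e_1+\dots+e_n)$, with $n\ge2$, and the problem

$$
\text{minimize } x_1+x_2+\tfrac12\|x\|^2\quad\text{subject to }x_1\ge0 .
$$

From the origin, every step along the last direction is infeasible, and every step along the others increases the objective. The search never moves, although $-e_2$ is a feasible descent direction. One bound has disabled the only direction that decreases any variable.

A natural repair is to replace that direction by several, each decreasing a group of variables. An active lower bound on $x_j$ disables the groups containing $j$, and every other variable must belong to a surviving group. This is the requirement of nonadaptive group testing, with active bounds in the role of defective items. Even for one active bound it takes at least $\log_2n$ groups.

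One can do better by giving up the coordinate vectors. Consider the columns of

$$
\left[\begin{array}{rrrrrrrr|rr}
1&-2&1&0&0&0&0&0&-1&0\\
0&1&-2&1&0&0&0&0&0&-1\\
0&0&1&-2&1&0&0&0&-1&0\\
0&0&0&1&-2&1&0&0&0&-1\\
0&0&0&0&1&-2&1&0&-1&0\\
0&0&0&0&0&1&-2&1&0&-1
\end{array}\right]. \tag{2.1}
$$

The analogous matrix with $n$ rows has $n+4$ columns. We shall see that it copes with any one active bound.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Omega=\{x\mid \ell\le x\le u\}$, and $L_\Omega(x_0)=\{x\in\Omega\mid f(x)\le f(x_0)\}$. The tangent cone of $\Omega$ at $x$ is $T(x)$. A feasible $x$ is *stationary* if $\nabla f(x)^Td\ge0$ for all $d\in T(x)$. For $A\subset[n]$, let

$$E_A=\{x\in\mathbf R^n\mid x_j=0\text{ for all }j\in A\}.$$

For a matrix $D$, $d\in D$ means that $d$ is a column of $D$. We let $S_i$ be the set of indices of the columns with a nonzero entry in row $i$, and we put $S_A=\bigcup_{i\in A}S_i$.

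## 3. Pattern search methods

We use the framework of [11], with the identity as basis matrix and an arbitrary fixed core in place of the diagonal one.

### 3.1. The pattern

The core is a matrix $D\in\mathbf Z^{n\times p}$.

**Definition 3.1.** A real matrix $D$ with $n$ rows has *strength* $a$ if, for every $A\subset[n]$ with $|A|\le a$, the columns of $D$ lying in $E_A$ positively span $E_A$.

Strength $0$ means that the columns positively span $\mathbf R^n$. A diagonal core has every strength.

### 3.2. The exploratory moves and the updates

Let $x_0\in\Omega$, $\Delta_0>0$, and a rational $\tau>1$ be given. Iteration $k$ selects a point $x_k+\Delta_kc_k\in\Omega$ with $c_k\in\mathbf Z^n$. If some feasible point $x_k+\Delta_kd$ with $d\in D$ improves on $f(x_k)$, the selected point must also improve on $f(x_k)$. The *strong hypothesis* requires that in this event the selected point be at least as good as every such feasible point.

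If the selected point improves on $f(x_k)$, the iteration is *successful*. The point becomes $x_{k+1}$, and $\Delta_k$ is multiplied by a member of a fixed finite set of nonnegative integer powers of $\tau$. Otherwise $x_{k+1}=x_k$, and $\Delta_k$ is multiplied by a fixed negative integer power of $\tau$.

### 3.3. Two classical results

**Lemma 3.2** (Davis [2]). *A finite family of vectors in a subspace $E$ positively spans $E$ if and only if it spans $E$ and some combination of its members with all coefficients positive is zero. If $E\neq\{0\}$, such a family has at least $\dim E+1$ members.*

**Lemma 3.3** (Kautz and Singleton [8]). *Let $q$ be prime and $1\le e<K\le q$. A set of $Kq$ elements has $q^{e+1}$ subsets of size $K$, any two of which share at most $e$ elements.*

The subsets are the graphs, over $K$ fixed arguments, of the polynomials of degree at most $e$ modulo $q$.

## 4. Convergence theory and the size of patterns

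We say that problem (1.1) with starting point $x_0$ has *depth at most $a$* if at most $a$ bounds are active at each point of $L_\Omega(x_0)$. This holds if at most $a$ of the variables are bounded. For continuous $f$ with compact level sets, it also holds if there is a unique global minimizer, at most $a$ bounds are active there, and $f(x_0)$ is sufficiently close to the minimum.

Our first result says that strength $a$ is exactly what such problems require.

**Theorem 4.1.** *Let $D\in\mathbf Z^{n\times p}$ have strength $a$. Suppose that $L_\Omega(x_0)$ is compact, that $f$ is continuously differentiable on a neighborhood of it, and that the problem has depth at most $a$.*

(i) *Some limit point of $\{x_k\}$ is stationary.*

(ii) *If, in addition, the strong hypothesis holds, $\{c_k\}$ is bounded, and $\Delta_k\to0$, then every limit point is stationary.*

*Conversely, suppose a real matrix $D$ does not have strength $a$. Then there is a strictly convex quadratic problem with at most $a$ finite bounds, and a nonstationary $x_0\in\Omega$, such that no feasible point $x_0+\Delta d$ with $\Delta>0$ and $d\in D$ improves on $f(x_0)$.*

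Accordingly, we define $N(n,a)$ to be the least number of columns of an integer matrix with $n$ rows and strength $a$. All our lower bounds hold for real matrices as well. The main result is the following.

**Theorem 4.2.** *The bounds (1.2) hold for all $n,a\ge1$. If $\binom{a+2}{2}>n$, then every matrix of strength $a$ with $n$ rows and $2n$ columns is a diagonal core.*

For one active bound we have the exact answer.

**Theorem 4.3.** $N(n,1)=n+\min\{n,4\}$.

Sets $F_1,\dots,F_n$ are *$a$-cover-free* if $F_i\not\subset\bigcup_{j\in A}F_j$ whenever $|A|\le a$ and $i\notin A$. Let $G(n,a)$ be the least size of a set having $n$ such subsets. This is the least number of tests in an $a$-disjunct group testing scheme for $n$ items.

**Theorem 4.4.** *Among matrices with $n$ rows and strength $a$ that contain a nonzero multiple of every $e_i$, the least number of columns is $n+G(n,a)$.*

For $a\ge1$ the sets $F_i$ are distinct, so $G(n,a)\ge\log_2n$. Hence, for fixed $a\ge1$ and large $n$, no smallest pattern contains a multiple of every coordinate vector.

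Finally, one might project infeasible trial points onto $\Omega$ instead of discarding them. This does not change the order of the lower bound.

**Theorem 4.5.** *Let $D\in\mathbf R^{n\times p}$ with $p<n+\min\{n,\binom{a+1}{2}+1\}$. Then there is a strictly convex quadratic problem with at most $a$ finite bounds, and a nonstationary $x_0\in\Omega$, such that for no $\Delta>0$ and $d\in D$ does the projection of $x_0+\Delta d$ onto $\Omega$ improve on $f(x_0)$.*

Section 5 proves Theorems 4.1 and 4.5, together with the lower bound and the uniqueness statement of Theorem 4.2. The remaining assertions rest on the constructions of section 6.

## 5. Proof of convergence and of the lower bounds

We first relate strength to tangent cones.

**Proposition 5.1.** *If $D$ has strength $a$ and at most $a$ bounds are active at $x\in\Omega$, then the columns of $D$ lying in $T(x)$ generate $T(x)$.*

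*Proof.* Write $T(x)=\{d\mid\sigma_jd_j\ge0,\ j\in A\}$, with $|A|\le a$ and $\sigma_j=\pm1$. The columns in $E_A$ generate $E_A$. For $j\in A$, Definition 3.1 applied to $A\setminus\{j\}$ gives a column $d\in E_{A\setminus\{j\}}$ with $\sigma_jd_j>0$. This column lies in $T(x)$ and differs from a positive multiple of $\sigma_je_j$ by an element of $E_A$. Together with $E_A$, these columns generate $T(x)$. ∎

The next observation drives the lower bound.

**Proposition 5.2.** *Let $D$ have strength $a$, and let $\sigma=\pm1$. If no column is a positive multiple of $\sigma e_i$, then at least $a+1$ columns satisfy $\sigma d_i>0$.*

*Proof.* Each column with $\sigma d_i>0$ has a nonzero entry in some row other than $i$. Choose one such row for each of these columns, and call the set of chosen rows $A$. Then $\sigma e_i\in E_A$, but no column in $E_A$ has $\sigma d_i>0$. Hence $|A|>a$. ∎

### 5.1. Proof of Theorem 4.1

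Given Proposition 5.1, parts (i) and (ii) follow by the arguments of [11] and of Audet and Dennis [1]. We include them for completeness.

Suppose $\inf\Delta_k>0$. A successful step has length at least $\Delta_k$ and joins two points of $L_\Omega(x_0)$, so $\{\Delta_k\}$ is also bounded above. It therefore takes finitely many values, all rational multiples of $\Delta_0$, and the iterates lie in $x_0+\delta\mathbf Z^n$ for some $\delta>0$. By compactness only finitely many iterations are successful. Then $\Delta_k\to0$, a contradiction.

Consequently there is a subsequence of unsuccessful iterations along which $\Delta_k\to0$ and $x_k\to x_*\in L_\Omega(x_0)$. Let $d\in D$ lie in $T(x_*)$. For large $k$ in the subsequence, $x_k+\Delta_kd$ is feasible, so $f(x_k+\Delta_kd)\ge f(x_k)$. The mean value theorem gives $\nabla f(x_*)^Td\ge0$. By Proposition 5.1, $x_*$ is stationary. This proves (i).

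For (ii), let $\|c_k\|\le C$ and suppose that a limit point $\bar x$ is not stationary. By Proposition 5.1, some column $d\in T(\bar x)$ has $\nabla f(\bar x)^Td<0$. Hence there are $\rho,\varepsilon>0$ such that, for large $k$ with $\|x_k-\bar x\|<\rho$, the point $x_k+\Delta_kd$ is feasible and

$$
f(x_{k+1})\le f(x_k+\Delta_kd)\le f(x_k)-\varepsilon\Delta_k\le f(x_k)-\frac{\varepsilon}{C}\|x_{k+1}-x_k\|.
$$

These iterations do not reduce $\Delta_k$, so the iterates cannot remain in this ball. They therefore travel infinitely often from within distance $\rho/2$ of $\bar x$ to distance at least $\rho$. Each passage lowers $f$ by at least $\varepsilon\rho/(2C)$, which is impossible on a compact level set.

For the converse, let $A$ violate Definition 3.1, and put $\Omega=\{x\mid x_j\ge0,\ j\in A\}$. A nonnegative combination of vectors in $\Omega$ lies in $E_A$ only if every vector used lies in $E_A$. Thus the columns in $\Omega$ do not generate $\Omega$. By Farkas' lemma there is a vector $g$ with $g^Td\ge0$ for all these columns and $g^Tz<0$ for some $z\in\Omega$. Take $f(x)=g^Tx+\frac12\|x\|^2$ and $x_0=0$. ∎

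### 5.2. The lower bound and uniqueness in Theorem 4.2

We show by induction on $a\ge0$ that, for every $n\ge1$, a matrix $D\in\mathbf R^{n\times p}$ of strength $a$ satisfies $p\ge n+\min\{n,\binom{a+2}{2}\}$. The case $a=0$ is Lemma 3.2.

Let $a\ge1$. If $D$ contains a diagonal core, then $p\ge2n$. Otherwise $n\ge2$, and by Proposition 5.2 some row $i$ has at least $a+1$ entries of one sign. It also has an entry of the opposite sign, so $|S_i|\ge a+2$.

Deleting row $i$ and the columns in $S_i$ leaves a matrix with $n-1$ rows and strength $a-1$. Therefore

$$
p\ \ge\ (a+2)+(n-1)+\min\Big\{n-1,\binom{a+1}{2}\Big\}\ =\ n+\min\Big\{n+a,\binom{a+2}{2}\Big\}.
$$

This completes the induction. If $\binom{a+2}{2}>n$, the right side exceeds $2n$, which proves the uniqueness statement. ∎

### 5.3. Proof of Theorem 4.5

Consider the cones $\Omega=\{x\mid\sigma_jx_j\ge0,\ j\in A\}$ with $|A|\le a$. Projection onto a cone is positively homogeneous. If the projected columns fail to generate one of these cones, the quadratic from section 5.1 proves the theorem. Otherwise they generate each face $E_A$, and $D$ has the following property.

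$(W_a)$ For all $|A|\le a$ and $\sigma\in\{\pm1\}^A$, the columns with $\sigma_jd_j\le0$ for every $j\in A$ positively span $\mathbf R^{n-|A|}$ after the rows in $A$ are deleted.

We show by induction on $a$ that $(W_a)$ implies $p\ge n+\min\{n,\binom{a+1}{2}+1\}$. If $a=0$ or $n=1$, this is Lemma 3.2, so let $a\ge1$ and $n\ge2$.

Suppose some row has at least $a+1$ entries of the same sign. Delete that row and all columns having that sign in it. What remains satisfies $(W_{a-1})$, so

$$
p\ge(a+1)+(n-1)+\min\Big\{n-1,\binom a2+1\Big\}\ge n+\min\Big\{n,\binom{a+1}2+1\Big\}.
$$

Suppose instead that every row has at most $a$ entries of each sign. We claim that for every $\epsilon\in\{\pm1\}^n$ and $i\in[n]$, some column satisfies $\epsilon_id_i>0$ and $\epsilon_jd_j\ge0$ for all $j$. If not, choose for each column with $\epsilon_id_i>0$ an index $j$ with $\epsilon_jd_j<0$. The set $A$ of these indices, with $\sigma_j=-\epsilon_j$, violates $(W_a)$.

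A column with $s$ nonzero entries serves in this way for $s2^{n-s}\le2^{n-1}$ of the $n2^n$ pairs $(\epsilon,i)$. Hence $p\ge2n$. ∎

## 6. Examples of small patterns

We now regard the rows of $D$ as linear equations and its columns as unknowns. Let $D_A$ be the matrix obtained by deleting the rows in $A$ and the columns in $S_A$. Its null vectors correspond to the solutions of $Dv=0$ that vanish on $S_A$.

By Lemma 3.2, $D$ has strength $a$ if and only if the following two conditions hold whenever $|A|\le a$.

**(P)** The system $Dv=0$ has a solution that is zero on $S_A$ and positive elsewhere.

**(R)** The rows of $D_A$ are linearly independent.

### 6.1. Patterns from group testing

*Proof of Theorem 4.4.* Let $F_1,\dots,F_n\subset[r]$ be $a$-cover-free. Take the columns $e_1,\dots,e_n$ and

$$d^b=-\sum_{i:\,b\in F_i}e_i,\qquad b\in[r].$$

Let $|A|\le a$ and $i\notin A$, and choose $b\in F_i\setminus\bigcup_{j\in A}F_j$. Then $d^b\in E_A$, and $-e_i$ is the sum of $d^b$ and some coordinate vectors in $E_A$. So this pattern has strength $a$.

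Conversely, let $D$ have strength $a$ and contain a nonzero multiple of each $e_i$. Set aside one such column for each $i$, and let $F_i$ consist of the remaining members of $S_i$. For $|A|\le a$ and $i\notin A$, some column in $E_A$ has, in row $i$, the sign opposite to that of the column set aside for $i$. Its index belongs to $F_i\setminus\bigcup_{j\in A}F_j$. Hence $p-n\ge G(n,a)$. ∎

We record two consequences of Lemma 3.3. First, take $e=1$, $K=a+1$, and $q$ the least prime exceeding $\sqrt n$, so that $q=(1+o(1))\sqrt n$. For each $\varepsilon>0$ and all large $n$, this gives $N(n,a)<2n$ whenever $1\le a\le(1-\varepsilon)\sqrt n$. The least $a$ for which $N(n,a)=2n$ therefore lies between $(1-o(1))\sqrt n$ and $\sqrt{2n}$.

Second, take $e=3$, $K=3a+1$, and a prime $q\in[19a,38a]$. For $a\ge1$ this gives

$$
N(n,a)\le n+152a^2\qquad\text{if } n\le(19a)^4. \tag{6.1}
$$

### 6.2. The second difference pattern

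*Proof of Theorem 4.3.* For $n\le3$ the result follows from section 5.2 and the diagonal core. Let $n\ge4$. The pattern illustrated in (2.1) is the matrix of the system

$$
v_{i-1}-2v_i+v_{i+1}-w_{i\bmod2}=0,\qquad i\in[n],
$$

in the $n+4$ unknowns $v_0,\dots,v_{n+1},w_0,w_1$. A solution is determined by $w_0$, $w_1$, and any two consecutive $v_j$. Thus the matrix has rank $n$. The positive solution $v_j=j^2+1$, $w_0=w_1=2$ settles the case $A=\emptyset$.

Let $A=\{i\}$. The solutions with $v_{i-1}=v_i=v_{i+1}=w_{i\bmod2}=0$ form a line, parametrized by the other $w$. Since $D_A$ is $(n-1)\times n$, (R) holds. Set the other $w$ equal to $1$. Then $\{v_j\}$ is a convex sequence, and $v_{i\pm2}=1$ when these indices are in range. Hence $v_j>0$ for $|j-i|\ge2$, which is (P).

Now suppose that some $D$ of strength $1$ has $p\le n+3$. Lemma 3.2 applied to $E_{\{i\}}$ gives $p-|S_i|\ge n$, so $|S_i|\le3$. Both signs occur in row $i$, so one of them occurs exactly once. By Proposition 5.2, the corresponding column is a multiple of $e_i$. This holds for every $i$, so the proof of Theorem 4.4 gives $G(n,1)\le3$. But a set of three elements has at most three pairwise incomparable subsets. This contradicts $n\ge4$. ∎

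### 6.3. Patterns with $O(a^2)$ extra directions

The idea is to let some of the unknowns be values of a polynomial with $O(a^2)$ coefficients. As in the theory of cyclic polytopes [4], a product of squares can vanish at $O(a^2)$ prescribed points and be positive at all others.

An equation that evaluated the polynomial all at once would involve every coefficient, and (P) would fail for that row. We therefore split each evaluation into partial sums, each of which uses a small block of the coefficients. A first correction keeps the partial sums positive. A second, which vanishes on the solutions used for (P), secures (R).

**The construction.** Fix $a\ge1$ and integers

$$
K=6a+1,\qquad m=8a,\qquad M\ge16K^2(m+1).
$$

The rows are indexed by the triples $i=(\nu,t,j)$ with $\nu\in\{1,2\}$, $t\in[M]$, and $0\le j\le m$. There are $n'=2(m+1)M$ of them. We write $i^-=(\nu,t,j-1)$.

Choose a prime $q\in[M/(2K),M/K]$. Then $q\ge K$ and $q^2\ge4(m+1)M=2n'$. By Lemma 3.3 we can assign to each row $i$ two sets $B_i,C_i\subset[M]$ of size $K$, so that any two of these $2n'$ sets share at most one element. For $i=(\nu,t,j)$ put

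$$
U_i=\{t\}\cup B_i\cup B_{i^-}\cup C_i,
$$

where $B_{i^-}=\emptyset$ if $j=0$.

There are three kinds of unknowns:

- $w_{\nu,t}$, for $\nu\in\{1,2\}$ and $t\in[M]$;
- $z_i$, for each row $i=(\nu,t,j)$ with $j<m$;
- the *inputs*, which come in *blocks* $\alpha_{\nu,j,0},\dots,\alpha_{\nu,j,m},\beta_{\nu,j}$, one block for each pair $(\nu,j)$.

The first two kinds together number $n'$. There are $2(m+1)(m+2)$ inputs.

Let $h_0,\dots,h_m$ be the Lagrange polynomials for the nodes $0,-1,\dots,-m$, so that $h_j(-j)=1$. The inputs define two polynomials

$$
\phi_\nu(\xi,\eta)=\sum_{j=0}^m h_j(\eta)\sum_{l=0}^m(\alpha_{\nu,j,l}-\beta_{\nu,j})\,\xi^l,\qquad \nu=1,2 .
$$

Every pair of polynomials of degree at most $m$ in each variable arises in this way. The polynomial $\phi_\nu(\xi,-j)$ depends only on block $(\nu,j)$.

For a positive integer $\omega$, define the linear forms

$$
y_{\nu,t,-1}=0,\qquad y_i=z_i-\omega\sum_{r\in B_i}w_{1,r}\quad(0\le j<m),\qquad y_{\nu,t,m}=w_{\nu,t}. \tag{6.2}
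$$

For real parameters $\gamma=(\gamma_{i,r})$, let $D(\gamma)$ be the matrix of the system

$$
y_i-y_{i^-}-h_j(t^K)\,\phi_\nu(t,-j)-\sum_{r\in U_i}\gamma_{i,r}(w_{1,r}-w_{2,r})=0,\qquad i=(\nu,t,j). \tag{6.3}
$$

We say that a property holds for *generic* $\gamma$ if it holds outside the zero set of some nonzero polynomial. Finitely many such properties hold simultaneously at some rational $\gamma$.

Since $t>0$ and $h_j(t^K)\ne0$, for generic $\gamma$ the unknowns occurring in row $i$ are exactly

- those of $z_i$ and $z_{i^-}$ that exist,
- the members of block $(\nu,j)$, and
- $w_{1,r}$ and $w_{2,r}$ for $r\in U_i$.

We use $S_i$ for this set, whatever the value of $\gamma$.

Given a set $A$ of at most $a$ rows, let $X$ and $J$ be the sets of their second and third indices, and let $U=\bigcup_{i\in A}U_i$. The set $U$ is the union of $X$ and at most $3a$ of the sets $B_i,C_i$. Hence $|U|\le a(3K+1)$, and

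$$
2|U|<K^2,\qquad |U|+K\le K^2. \tag{6.4}
$$

Moreover, any set $F$ of the family $\{B_i,C_i\}$ other than those $3a$ or fewer satisfies

$$
|F\setminus U|\ge K-4a=2a+1. \tag{6.5}
$$

We shall also use the following fact, obtained by writing exponents in base $K$. Every polynomial in $\xi$ of degree less than $K^2$ equals $\chi(\xi,\xi^K)$ for some $\chi$ of degree at most $6a$ in each variable.

**Proposition 6.1.** *If $\omega$ is large enough, then* (P) *holds for all $\gamma$ and all $|A|\le a$.*

*Proof.* By (6.4), there is a polynomial $\chi$ of degree at most $6a$ in each variable such that $\chi(\xi,\xi^K)=\prod_{r\in U}(\xi-r)^2$. Put

$$
\phi(\xi,\eta)=\chi(\xi,\eta)\prod_{t\in X}(\xi-t)^2\prod_{j\in J}(\eta+j).
$$

Its degree in each variable is at most $8a=m$. Since $X\subset U$, the value $\phi(t,t^K)$ is zero for $t\in U$ and positive for $t\in[M]\setminus U$.

Choose the inputs so that $\phi_1=\phi_2=\phi$. A block contained in $S_A$ has $j\in J$, so $\phi(\xi,-j)\equiv0$, and we set the whole block to zero. In every other block we take $\beta_{\nu,j}$ so large that all members of the block are positive.

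Next set

$$
y_{\nu,t,j}=\sum_{j'=0}^{j}h_{j'}(t^K)\,\phi(t,-j'),
$$

and define $w$ and $z$ by (6.2). Then $w_{1,t}=w_{2,t}=\phi(t,t^K)$. Thus (6.3) holds for every $\gamma$, and $w_{\nu,t}$ is zero if it belongs to $S_A$ and positive otherwise.

It remains to examine

$$
z_i=y_i+\omega\sum_{r\in B_i}\phi(r,r^K),\qquad i=(\nu,t,j),\ j<m.
$$

If $z_i$ belongs to $S_A$, then $i$ or $(\nu,t,j+1)$ is in $A$. In that case $t\in X$, so $\phi(t,\eta)\equiv0$ and $y_i=0$. Also $B_i\subset U$, so $z_i=0$.

If $z_i$ does not belong to $S_A$, then neither of those rows is in $A$. Then (6.5) applies to $B_i$, and the sum is positive. The chosen value of $y_i$ does not depend on $\omega$, so $z_i>0$ for large $\omega$. There are only finitely many pairs $(A,i)$, so one $\omega$ serves for all. ∎

Fix such an $\omega$. The next proof uses the familiar device of raising the rank of a matrix by changing one parameter; compare [5].

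**Proposition 6.2.** *For generic $\gamma$,* (R) *holds for all $|A|\le a$.*

*Proof.* When $\gamma=0$, the inputs determine the $y_i$ recursively through (6.3), and then $w$ and $z$ through (6.2). Thus the square submatrix of $D(\gamma)$ on the columns $w,z$ is nonsingular at $\gamma=0$, and hence for generic $\gamma$. Wherever it is nonsingular, the solutions of (6.3) are parametrized linearly by the inputs, with coefficients that are rational functions of $\gamma$. At $\gamma=0$ we have $w_{\nu,r}=\phi_\nu(r,r^K)$.

Fix $A$ and a row $i\notin A$. Let $Y$ be the space of inputs for which all blocks $(\nu,j)$ with $j\in J$ vanish. Consider the linear map sending an element of $Y$ to the values

$$
\big(w_{\nu,r}\big),\qquad \nu\in\{1,2\},\quad r\in U\cup C_i .
$$

At $\gamma=0$ this map is onto. Indeed, we may take $\phi_\nu=\chi_\nu\prod_{j\in J}(\eta+j)$, where $\chi_\nu(\xi,\xi^K)$ is any polynomial of degree less than $K^2$. The product does not vanish at $\eta=r^K$, and $|U\cup C_i|\le K^2$ by (6.4), so interpolation produces any prescribed values. Surjectivity is expressed by a nonzero minor, so the map is onto for generic $\gamma$.

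By (6.5), $|C_i\setminus U|\ge2a+1$. For generic $\gamma$ there is therefore a space of solutions of (6.3), of dimension $2a+1$, such that

- the inputs lie in $Y$,
- $w_{1,r}=w_{2,r}=0$ for $r\in U$, and
- every nonzero member has $w_{1,r}\ne w_{2,r}$ for some $r\in C_i\setminus U$.

At most $2a$ of the unknowns $z$ belong to $S_A$, so some nonzero member of this space vanishes on them as well. We conclude that for generic $\gamma$:

$(*)$ For every $|A|\le a$ and $i\notin A$, some null vector of $D(\gamma)_A$ has $w_{1,r}\neq w_{2,r}$ for some $r\in C_i\setminus U$.

For generic $\gamma$ it is also true that each $D(\gamma)_A$ has the largest rank that it attains for any value of the parameters. Take $\gamma$ with both properties. Suppose that $g^TD(\gamma)_A=0$ with $g_i\ne0$ for some $i\notin A$, and let $r$ be given by $(*)$.

Decreasing $\gamma_{i,r}$ by $1$ adds $e_ib^T$ to $D(\gamma)_A$, where $b^Tv=w_{1,r}-w_{2,r}$. Both of these columns are present in $D(\gamma)_A$ because $r\notin U$. The vector $e_i$ is outside the column space of $D(\gamma)_A$, since $g^Te_i\ne0$. The vector $b$ is outside its row space, by $(*)$. Adding $e_ib^T$ therefore increases the rank, which contradicts maximality. ∎

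*Proof of the upper bound in Theorem 4.2.* A diagonal core gives $N(n,a)\le2n$. In view of (6.1), we may assume that $n>(19a)^4$. Since

$$
32K^2(m+1)^2\le32(7a)^2(9a)^2=127008\,a^4<(19a)^4,
$$

the integer $M=\lfloor n/(2m+2)\rfloor$ satisfies $M\ge16K^2(m+1)$.

Choose a rational $\gamma$ for which the sets $S_i$ are the actual supports of the rows and Proposition 6.2 applies. Clear denominators. By Propositions 6.1 and 6.2, we obtain an integer matrix of strength $a$ with $n'$ rows and $n'+2(m+1)(m+2)$ columns.

There remain $n-n'\le2m+1$ coordinates. Extend the existing columns by zeros, and add the columns $\pm e_i$ for each remaining coordinate. This preserves strength $a$. Hence

$$
N(n,a)-n\le2(m+1)(m+2)+2m+1=128a^2+64a+5\le200a^2. \qquad ∎
$$

## 7. Conclusion

For a fixed pattern, the number of directions needed rises from $n+1$ to $2n$ as the permitted number of active bounds rises from $0$ to about $\sqrt{2n}$. Throughout this range the excess over $n$ is quadratic in the number of bounds, up to absolute constants. The diagonal core of [11] is thus of least size long before the search can reach an edge of the box, while for a few active bounds in many variables about half as many directions suffice.

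The results have two limitations. First, the lower bounds concern one fixed set of directions. They do not apply to methods that vary their directions, whether adaptively, cyclically, or at random. Second, we have not estimated the cosine measures of our patterns, and the pattern of section 6.3 has very large entries. Fewer directions per iteration need not mean fewer evaluations in all. It would be useful to know whether an excess independent of $n$ is compatible, for every fixed $a$, with cosine measures that decay only polynomially in $n$.

The constants in (1.2) also remain to be determined. In particular, we do not know whether the least $a$ with $N(n,a)=2n$ is asymptotic to $\sqrt n$.
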